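\documentclass[10pt, leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\av}[1]{[\![#1]\!]}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Impulse control with random delays]{Impulse Control of Poisson Demand with I.I.D. Delays:\\ the Minimal Cost up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

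\begin{abstract}
A Poisson demand is to be met by unit impulses which are executed after i.i.d.\ delays, and any number of impulses may be pending. Let $r\ge 3$ be the mean demand during one delay. For every delay law with finite mean, we bound the minimal long-run mean square cost from above and below by one explicit functional of the modulus of the characteristic function of the delay. The bounds have absolute constants, and they agree up to a logarithmic factor in the argument of the functional and an additive term $\log r$. The logarithm in the upper bound cannot be removed. For the mean absolute cost, the lower bound loses a further factor $\sqrt{\log r}$. We also compute in closed form the limit, as $r\to\infty$, of the minimal mean square cost divided by $r$. For phase-type delays without an atom at zero, we find the exact order of both costs.
\end{abstract}

\maketitle
\tableofcontents

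\section{Introduction}

In an impulse control problem, a system is steered by interventions made at times which the controller selects. The general theory goes back to Bensoussan and Lions \cite{BL}. In most applications an intervention takes effect some time after it has been decided. Goods have to be shipped and trades have to be settled, and the time this takes is seldom known in advance.

Constant delays are treated in a Markovian setting by Bar-Ilan and Sulem \cite{BS} and by Bruder and Pham \cite{BP}, who allow several pending orders. Djehiche and Hamad\`ene \cite{DH} use Snell envelopes to construct optimal and $\varepsilon$-optimal strategies for non-Markovian systems in discrete time with a constant delay; see also \cite{HH}. They close their paper by proposing the study of random delays. A trading model with random delays and several pending orders appears in \cite{BHS}.

When several impulses are pending, random delays let a later impulse overtake an earlier one. The basic example is an inventory with backlogged demand. For a constant delay it is optimal to keep the stock plus the pending orders at a fixed level \cite{KS}. This is called a base-stock strategy. It need not be optimal when orders cross \cite{RBT}, and alternatives are studied in \cite{DMWW,Wa}. For a general delay law, dynamic programming has to keep track of the ages of all pending orders.

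The closest earlier work is that of Stolyar and Wang \cite{SW}, whose model we use. If the demand is Poisson with a large rate $r$, the mean absolute stock under the best base-stock strategy has order $\sqrt r$. They prove that for exponential delays another strategy achieves $o(\sqrt r)$, and they examine other laws by simulation. So the price of a delay is not determined by its mean, even in order of magnitude. This raises the question of which functional of the delay law does determine it.

Linear control theory suggests a candidate. The best tracking error of a linear plant is limited by its zeros in the right half-plane \cite{QD}. When the energy of the input is penalized, Chen, Hara and Chen \cite{CHC} show that a logarithmic integral of the gain appears as well. Inner--outer factorization is also used for supply chains in \cite{TCG}. These results concern linear systems with inputs of either sign. In our problem the strategies may be nonlinear, the impulses are nonnegative integers, their energy is not penalized, and each impulse brings its own noise.

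In this paper we answer the question, up to logarithms, for Poisson demand and i.i.d.\ delays with any law of finite mean. Take that mean as the unit of time, let $\phi$ be the Laplace transform of the delay, and set
\begin{equation}\label{formula}
\Gamma(\rho):=1+\frac1{2\pi}\int_\R \frac{\log\big(|\phi(i\omega)|^2+\rho\,\omega^2\big)}{\omega^2}\,d\omega,
\qquad M(x):=\sup_{\rho>0}\{\Gamma(\rho)-\rho x\}.
\end{equation}
Let $V_2^2$ be the minimal long-run mean square of the stock over all non-anticipative strategies. We prove that, for $r\ge3$ and with absolute constants,
$$
c\,rM(Cr\log r)\le V_2^2+\log r\le C\,rM(cr/\log r).
$$
For the minimal mean absolute value $V_1\le V_2$, the lower bound loses a factor $\sqrt{\log r}$. Growth rates can then be read from $|\phi|$. They are $r^{\alpha/(2\alpha+1)+o(1)}$ for the gamma law of shape $\alpha$, and $r^{1/3+o(1)}$ for every bounded nonincreasing density. For an inverse Gaussian delay, $V_2$ has order $\sqrt{r/\log r}$.

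Two further results have no logarithmic loss. For every law of finite mean, we compute $\lim_{r\to\infty}V_2^2/r$. For every law with a rational transform and no atom at zero, we find the order of $V_1$ and $V_2$. It depends on the zeros of $\phi$, including the multiplicities of those on the imaginary axis. As a result, arbitrarily close phase-type laws can have the exponents $1/3$, $2/5$ and $1/2$.

The main point of the proof is that the sign constraint on the impulses acts as an energy constraint on the linear part of any strategy. This step is a Poisson version of the level-one inequality, for which see Talagrand \cite{Ta}. Conversely, any linear rule of slightly smaller energy can be carried out in discrete time with at most one impulse per period. To remove the logarithm for rational transforms we add up saturated signals, an idea familiar from stabilization with bounded inputs \cite{SSY}.

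Section 2 sets out the model and two basic estimates. Section 3 proves the bounds for a general law and derives growth rates. Section 4 computes the leading constant. Section 5 treats phase-type delays and shows that the logarithm in the upper bound is needed.

\section{The model}

Let $N$ be a Poisson process of rate $r$, let $(\Delta_p)_{p\ge1}$ be i.i.d.\ with law $\mu$ on $[0,\infty)$, and let $\xi$ be a uniform variable used for randomization. They are independent and are realized on their canonical product space. We write $\Delta$ for a generic delay. Throughout,
$$\E\Delta=1,\qquad r\ge3,\qquad L:=\log r .$$
A law with mean $m\in(0,\infty)$ is reduced to this case by a change of time unit, which replaces $r$ by $rm$.

An admissible strategy is a nondecreasing sequence $\delta=(\tau_p)_{p\ge1}$ of $[0,\infty]$-valued times such that
\begin{itemize}
\item[(a)] $\tau_p$ is a stopping time of the filtration generated by $\xi$, $N$ and the processes $1_{\{\tau_j\le t\}}$, $1_{\{\tau_j+\Delta_j\le t\}}$, $j<p$;
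\item[(b)] $U_t:=\#\{p:\tau_p\le t\}$ is integrable for every $t$.
\end{itemize}
Several unit impulses may be made at the same time, each with its own delay. The controlled system is
$$X^\delta_t:=-N_t+\sum_{p\ge1}1_{\{\tau_p+\Delta_p\le t\}},\qquad t\ge0 .$$
For a process $G$ and $q\in\{1,2\}$ we set
$$\av{G}_q:=\limsup_{T\to\infty}\Big(\frac1T\int_0^T\E|G_t|^q\,dt\Big)^{1/q},\qquad J_q(\delta):=\av{X^\delta}_q,\qquad V_q:=\inf_\delta J_q(\delta).$$
Linear holding and backlog costs with positive coefficients give a minimal cost between two multiples of $V_1$.

Let $\Fc_t$ be generated by $\xi$ and by the paths up to $t$ of $N$ and of all the processes in (a). Let $\Gc_p:=\sigma(\xi,N,\Delta_1,\dots,\Delta_p)$. Induction on the index of the impulses gives the following facts.
\begin{itemize}
\item[(F1)] $\tau_p$ is $\Gc_{p-1}$-measurable, and $A\cap\{\tau_p>t\}\in\Gc_{p-1}$ for $A\in\Fc_t$.
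\item[(F2)] $\Fc_t\subset\sigma(\xi,(\Delta_p)_{p\ge 1},(N_s)_{s\le t})$.
\item[(F3)] On $\{\tau_p\le t<\tau_p+\Delta_p\}$, the observations up to $t$ do not change when $\Delta_p$ varies in $(t-\tau_p,\infty)$. Hence on this event the law of $\Delta_p$ given $\Fc_t$ is $\mu$ conditioned on $(t-\tau_p,\infty)$.
\end{itemize}

Functions and processes on $[0,\infty)$ are extended by $0$ to negative times. We write $\one:=1_{[0,\infty)}$, $F:=\mu*\one$, $\bar F:=\one-F$, $\ee(t):=e^{-t}\one(t)$ and $a_h:=h^{-1}1_{[0,h)}$. The norm of $L^2_+:=L^2(0,\infty)$ is $\|\cdot\|$, and $\|\cdot\|_1$ is the $L^1$ norm or the total variation of a measure. A hat denotes the Laplace transform, and $\phi:=\hat\mu$. The projection of $x$ on $[-A,A]$ is $[x]_A$. For a finite measure $\nu$ on $[0,\infty)$, Young's inequality gives $\av{\nu*G}_q\le\|\nu\|_1\av G_q$. The positive constants $c,C$ may change from line to line, and they are absolute unless we say otherwise.

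\subsection{Linear functionals of the noise}
Let $\Kc$ be the set of pairs $f=(f_0,f_1)$ in $L^2(\R)\oplus L^2(\R\times[0,\infty),da\,\mu(dl))$ which vanish for $a<0$ and for which $f_1(a,\cdot)$ has $\mu$-mean zero and is constant on $(a,\infty)$. It is a closed subspace, invariant under right shifts in $a$. We use representatives which have these properties for every $a$, and we identify $f_0\in L^2_+$ with $(f_0,0)$. Given a strategy, the process
$$I_t(f):=\int_0^tf_0(t-s)(dN_s-r\,ds)+\sum_p f_1(t-\tau_p,\Delta_p)$$
is $(\Fc_t)$-adapted. Convolution acts on the variable $a$, and $\nu*I(f)=I(\nu*f)$. The integral above is $\Gc_0$-measurable, and by (F1) the terms of the sum are $(\Gc_p)$-martingale differences. Therefore
$$\int_0^T\E I_t(f)^2dt=\int_0^T\Big(r(T-a)f_0(a)^2+\E U_{T-a}\;\E f_1(a,\Delta)^2\Big)da .$$
In particular,
\begin{equation}\label{iso}
\frac1T\int_0^T\E I_t(f)^2\,dt\longrightarrow r\|f\|^2\qquad\text{whenever }\ \E U_T/T\to r .
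\end{equation}
For a function $g\in\R\one+L^2_+$, define $g^\sharp\in\Kc$ by
$$g^\sharp_0:=g-\mu*g,\qquad g^\sharp_1(a,l):=(\mu*g)(a)-g(a-l).$$
Then $\|g^\sharp\|^2=\E\|g-g(\cdot-\Delta)\|^2$. So $\|g^\sharp\|\le2\|g\|$ for $g\in L^2_+$, and $z:=\one^\sharp$ has norm one. Set
$$P:=U-N,\qquad Z:=I(z),\qquad D_t:=(N-\mu*N)_t=\int_0^t\bar F(t-s)\,dN_s .$$
Since $(\mu*U)_t=\sum_pF(t-\tau_p)$, we have
\begin{equation}\label{dec}
X^\delta_t=(\mu*P)_t-Z_t-r\int_0^t\bar F(a)\,da .
\end{equation}

\subsection{Two basic estimates}
The first proposition is the starting point of all our lower bounds.

\begin{proposition}\label{apriori}
Let $q\in\{1,2\}$ and $J_q(\delta)<\infty$.
\begin{itemize}
\item[(a)] There is a process $Q$, adapted to the filtration of $N$, such that $0\le Q\le8r$, the process $U':=N+Q$ is nondecreasing, and
$$Y:=\mu*U'-N=\mu*Q-D\qquad\text{satisfies}\qquad\av Y_q\le6J_q(\delta)+C .$$
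\item[(b)] $\E U_T/T\to r$. If $q=2$, then $\av P_2<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $A\ge0$ be any nondecreasing process, and put $P^A:=A-N$ and $Y^A:=\mu*A-N$. As $A\ge\mu*A$, we have $(P^A)^-\le|Y^A|$. Since $\mu([0,2])\ge1/2$ and $A$ is nondecreasing,
$$\tfrac12\big(P^A_t-(N_{t+2}-N_t)\big)\le\big(\mu*(P^A)^+\big)_{t+2}=\big(Y^A+D+\mu*(P^A)^-\big)_{t+2}.$$
With $\Xi_t:=N_{t+2}-N_t+2D_{t+2}$, it follows that
$$\operatorname{dist}(P^A_t,[0,8r])\le|Y^A_t|+2\big(|Y^A|+\mu*|Y^A|\big)_{t+2}+(\Xi_t-8r)^+ .$$
The variable $\Xi_t$ is the integral against $N$ of a function with values in $[0,3]$, and $\E\Xi_t\le4r$. Its fourth central moment is thus at most $Cr^2$, and so $\E((\Xi_t-8r)^+)^2\le C$. Hence
\begin{equation}\label{dist}
\av{\operatorname{dist}(P^A,[0,8r])}_q\le5\av{Y^A}_q+C .
\end{equation}

(a) Take $A_t:=\E[U_t|N]$, which is adapted to $N$ by (F2). By (F1), $Y^A_t=\E[X^\delta_t|N]$, so $\av{Y^A}_q\le J_q(\delta)$. Let $Q$ be the projection of $P^A$ on $[0,8r]$. Then $U'$ is the median of $N$, $A$ and $N+8r$, and is therefore nondecreasing. The bound on $Y$ follows from \eqref{dist}.

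(b) With the same $A$, \eqref{dist} shows that $n(t):=\E U_t-rt$ satisfies $\int_0^T|n|=O(T)$. The function $n(t)+rt$ is nondecreasing. Comparing its value at $T$ with its averages over $[T-\sqrt T,T]$ and $[T,T+\sqrt T]$ gives $n(T)=O(\sqrt T)$. If $q=2$, take $A=U$. Then $Y^A=X^\delta+I((0,z_1))$, and \eqref{iso} and \eqref{dist} give $\av P_2<\infty$.
\end{proof}

All our strategies come from the next construction. A \emph{signal} is a measurable rule which computes, from the observations up to time $t$, a number $\Sigma_t\in[-r/4,r/4]$. Let $t_j:=j/(2r)$.

\begin{proposition}\label{impl}
Every signal determines an admissible strategy $\delta$, with at most one impulse at each $t_j$ and none at other times, under which $\E U_T/T\to r$ and
\begin{equation}\label{track}
J_2(\delta)\le\av{Z-\mu*\ee*\Sigma}_2+C .
\end{equation}
Moreover, suppose that both components of $f\in\Kc$ are bounded by $\beta$ and that $r\|f_0\|^2+\sup_t\sum_j\E f_1(t-t_j,\Delta)^2\le v$. Then under this strategy
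\begin{equation}\label{mgf}
\E e^{\theta I_t(f)}\le e^{\theta^2v}\quad(|\theta|\le1/\beta),\qquad \E I_t(f)^4\le C(v+\beta^2)^2 .
\end{equation}
\end{proposition}

\begin{proof}
The process $S:=\ee*\Sigma$ satisfies $|S|\le r/4$ and $|S'|\le r/2$, and $S_t$ depends only on the observations before $t$. For $j\ge1$, make an impulse at $t_j$ if and only if $U_{t_j-}-N_{t_j}<r+S_{t_j}$. Let $R:=P-r-S$ on $[0,\infty)$, and let $n_j:=N_{t_j}-N_{t_{j-1}}$. The $n_j$ are i.i.d.\ Poisson with mean $1/2$, and $S$ moves by at most $1/4$ in one period. Hence
$$R_{t_j}\le\max\{1,\,R_{t_{j-1}}-n_j+\tfrac14\},\qquad -R_{t_j}\le\max\{0,\,-R_{t_{j-1}}+n_j-\tfrac34\}.$$
So $R_{t_j}$ and $-R_{t_j}$ are dominated by reflected random walks. Their steps have mean $-1/4$, have exponential moments, and have laws which do not depend on $r$ or $\mu$. On $[t_{j-1},t_j)$ the process $R$ moves by at most $n_j+1/4$. Thus $\limsup_t\E R_t^2\le C$, and in particular $\E U_T/T\to r$. By \eqref{dec},
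$$X_t^\delta=(\mu*S)_t-Z_t+(\mu*R)_t+r\Big(F(t)-\int_0^t\bar F\Big).$$
The last term tends to zero, which proves \eqref{track}.

Let $\zeta_p:=f_1(t-\tau_p,\Delta_p)$ and $|\theta|\le1/\beta$. As $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E[e^{\theta\zeta_p}|\Gc_{p-1}]\le\exp(\theta^2\E[\zeta_p^2|\Gc_{p-1}])$. The $\tau_p$ are distinct grid points, so these conditional variances add up to at most $\sum_j\E f_1(t-t_j,\Delta)^2$. This bounds $\E[e^{\theta\sum\zeta_p}|\Gc_0]$. The exponential formula for Poisson integrals gives
\begin{equation}\label{poisson}
\E e^{\theta I_t(f_0)}=\exp\Big(r\int_0^t(e^{\theta f_0}-1-\theta f_0)\Big)\le e^{\theta^2r\|f_0\|^2}.
\end{equation}
The first bound in \eqref{mgf} follows. The second is obtained by taking $\theta=\pm(v+\beta^2)^{-1/2}$.
\end{proof}

The signal $\Sigma=0$ shows that
\begin{equation}\label{trivial}
V_1\le V_2\le\sqrt r+C .
\end{equation}

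\section{The minimal cost for a general delay}

We use standard facts on the Hardy spaces $H^2$ and $H^\infty$ of the half-plane $\Re s>0$; see \cite{Ga}. The Laplace transform identifies $L_+^2$ with $H^2$. A function $O$ is outer if $\log|O|$ is the Poisson integral of its boundary values. We write $\phi=BO$, where $O$ is outer and positive on $(0,\infty)$, and $B\in H^\infty$ is inner, that is, $|B(i\omega)|=1$ a.e.

\subsection{A deterministic problem}
We first identify the functions in \eqref{formula}. For finite-dimensional plants with a constant delay, formulas of this kind are due to Chen, Hara and Chen \cite{CHC}. We give a proof which covers every $\mu$.

\begin{proposition}\label{det}
For $\rho,x>0$, with $u$ ranging over $L^2_+$,
$$\Gamma(\rho)=\min_u\big\{\|\one-F*u\|^2+\rho\|u\|^2\big\},\qquad M(x)=\inf_{\|u\|^2\le x}\|\one-F*u\|^2 .$$
Moreover, $1/(4x)\le M(x)\le1+1/(2x)$.
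\end{proposition}

\begin{proof}
If $y=\one-F*u$, then $\one*u=\one-y+\bar F*u$. Since $\|\bar F\|_1=1$,
\begin{equation}\label{prim}
\|\one*u-\one\|\le\|y\|+\|u\| .
\end{equation}
Let $\Theta$ be the outer function, positive on $(0,\infty)$, with $|\Theta(i\omega)|^2=|\phi(i\omega)|^2+\rho\omega^2$. As $|1-\phi(i\omega)|\le|\omega|$, both $\Theta/(1+s)$ and its reciprocal belong to $H^\infty$. The function $\omega^{-2}\log|\Theta(i\omega)|$ is integrable, because $\int(1-|\phi(i\omega)|^2)\omega^{-2}d\omega=\pi\E|\Delta_1-\Delta_2|$. By the Poisson formula, $s^{-1}\log\Theta(s)\to\Gamma(\rho)-1$ as $s\downarrow0$. Also $s^{-1}\log\phi(s)\to-1$.

The function $b:=\phi/\Theta$ lies in $H^\infty$ and $|b|\le1$. The Poisson formula for $\Re(1-b)\ge0$ and monotone convergence give
\begin{equation}\label{julia}
\frac1\pi\int_\R\frac{\Re(1-b(i\omega))}{\omega^2}\,d\omega=\lim_{s\downarrow0}\frac{1-b(s)}s=\Gamma(\rho).
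\end{equation}
Define $u_*\in L_+^2$ by $\hat u_*=1/\Theta$, and let $y_*:=\one-F*u_*$, so that $\hat y_*=(1-b)/s$. On the imaginary axis,
$$|\hat y_*|^2+\rho|\hat u_*|^2=\frac{|1-b|^2+1-|b|^2}{\omega^2}=\frac{2\Re(1-b)}{\omega^2}.$$
So the functions $(1-b)/(s+\varepsilon)$ are bounded in $H^2$ as $\varepsilon\downarrow 0$, and $\hat y_*\in H^2$. By \eqref{julia} the cost of $u_*$ is $\Gamma(\rho)$.

Suppose that $u_*+v$ also has finite cost. Then $\one*v\in L^2_+$ by \eqref{prim}, and hence $\Phi:=\Theta\hat v/s\in H^2$. With $s=i\omega$,
$$\rho\langle u_*,v\rangle-\langle y_*,F*v\rangle=\frac1{2\pi}\int_\R\Phi\,\Big(\frac{|b|^2-1}s+\frac{b-|b|^2}s\Big)d\omega=-\frac1{2\pi}\int_\R\Phi\,\hat y_*\,d\omega .$$
This vanishes, being the integral of a product of two $H^2$ functions. So $u_*$ is optimal.

The infimum in the statement is a convex nonincreasing function of $x$. It is at most $1+1/(2x)$, because $u=a_{1/x}$ gives $0\le y\le1$ and $\|y\|_1=1+1/(2x)$. By convex duality it equals $M(x)$. Finally, $y(0)=1$ and $y'=-\mu*u$ on $(0,\infty)$, so $1\le2\|y\|\|u\|$. This gives $M(x)\ge1/(4x)$.
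\end{proof}

\begin{remark}\label{eff}
Letting $\rho\downarrow0$, we see that
$$\Delta_*:=1+\frac1\pi\int_\R\frac{\log|\phi(i\omega)|}{\omega^2}\,d\omega$$
belongs to $[0,1]$, and that
\begin{equation}\label{gamma2}
\Gamma(\rho)=\Delta_*+\frac1{2\pi}\int_\R\log\Big(1+\frac{\rho\,\omega^2}{|\phi(i\omega)|^2}\Big)\frac{d\omega}{\omega^2}.
\end{equation}
Repeat the argument for \eqref{julia} with $O$ and $B$ in place of $\Theta$ and $b$. It shows that $(1-B)/s$ is the transform of some $k\in L^2_+$ with $\|k\|^2=\Delta_*$. In particular, $\Delta_*=0$ exactly when $\phi$ is outer. For a constant delay, $\Delta_*=1$.
\end{remark}

\subsection{A lower bound for all strategies}

\begin{proposition}\label{lower}
Every admissible strategy satisfies
$$\sqrt{rM(CrL)}\le C\min\big\{J_2(\delta)+\sqrt L,\ \sqrt L\,(J_1(\delta)+1)\big\}.$$
\end{proposition}

\begin{proof}
Fix $q$ with $J_q(\delta)<\infty$, and take $Q,U',Y$ from Proposition \ref{apriori}.

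\smallskip\noindent\emph{Step 1: the linear part of the strategy.}
The functionals $\lambda\mapsto\frac1{rT}\int_0^T\E[Q_tI_t(\lambda)]dt$ on $L^2_+$ have norm at most $8\sqrt r$. Fix a sequence $T_n\to\infty$ along which they converge weakly, and let $w\in L^2_+$ represent the limit. We say that a process $G$ has kernel $g\in L^2_+$ if
$$\frac1{rT_n}\int_0^{T_n}\E[G_tI_t(\lambda)]\,dt\longrightarrow\langle g,\lambda\rangle\qquad\text{for all }\lambda\in L^2_+ .$$
Since $Q$ is adapted, $\E[Q_tI_{t+l}(\lambda)]=\E[Q_tI_t(\lambda(\cdot+l))]$ for $l\ge0$. Thus $Q_{\cdot-l}$ has kernel $w(\cdot-l)$, and by dominated convergence $\mu*Q$ has kernel $\mu*w$. The kernel of $D$ is $\bar F$. So $-Y$ has kernel
$$y:=\bar F-\mu*w .$$
Let $h:=L/r\le1$. The process $W_t:=(U'_t-U'_{t-h})/h$ has kernel
$$u:=a_h+h^{-1}\big(w-w(\cdot-h)\big).$$
We have $\one*u=a_h*(\one+w)$, and hence $F*u=a_h*(\one-y)$. The function $\one-a_h*a_h*\one$ takes values in $[0,1]$ and vanishes outside $[0,2h]$. Therefore
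\begin{equation}\label{err}
\|\one-F*(a_h*u)\|\le\sqrt{2h}+\|a_h*y\| .
\end{equation}

\smallskip\noindent\emph{Step 2: a level-one inequality.}
We claim that if $G$ has kernel $g$ and $\sup_t\E G_t^2\le Cr^4$, then
\begin{equation}\label{level}
\sqrt r\,\|a_h*g\|\le5\sqrt L\,\av G_1+C .
\end{equation}
Let $\lambda_0\in L^2_+$ have norm one, and put $\lambda(a):=h^{-1}\int_a^{a+h}\lambda_0$ for $a\ge0$. Then $\langle a_h*g,\lambda_0\rangle=\langle g,\lambda\rangle$, $\|\lambda\|\le1$ and $\|\lambda\|_\infty\le h^{-1/2}$. Let $\Lambda:=|I_t(\lambda)|/\sqrt r$. By \eqref{poisson} with $\theta=\pm\sqrt h$, we get $\E e^{\sqrt L\Lambda}\le2r$. As $x^2\le e^x$ for $x\ge0$ and $L\ge1$,
$$\E\big((\Lambda-5\sqrt L)^+\big)^2\le\E e^{\sqrt L\Lambda-5L}\le2r^{-4}.$$
By the Cauchy--Schwarz inequality, $\E[|G_t|\Lambda]\le5\sqrt L\,\E|G_t|+C$. Averaging over $t$ proves \eqref{level}.

\smallskip\noindent\emph{Step 3: conclusion.}
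Both $Y$ and $W$ satisfy the moment condition of Step 2, because $0\le Q\le8r$ and $1/r\le h\le 1$. Since $W\ge0$, we have $\int_0^T|W_t|dt\le U'_T$, and so $\av W_1\le r$. Then \eqref{level} gives $\|a_h*u\|^2\le CrL$. By Proposition \ref{det} and \eqref{err},
$$\sqrt{rM(CrL)}\le\sqrt{2L}+\sqrt r\,\|a_h*y\| .$$
If $q=1$, we bound the last term by \eqref{level}. If $q=2$, the definition of a kernel and the Cauchy--Schwarz inequality give $\sqrt r\|y\|\le\av Y_2$. In both cases we finish with $\av Y_q\le6J_q(\delta)+C$.
\end{proof}

\subsection{A strategy in discrete time}

\begin{proposition}\label{upper}
There is a signal whose strategy satisfies $J_2(\delta)^2\le C\,rM(cr/L)$.
\end{proposition}

\begin{proof}
Let $x:=c_1r/(16L)$, where $c_1\le1$ is an absolute constant chosen below. Note that $rM(x)\ge r/(4x)\ge L$. If $x<1$, then $r$ is bounded and the signal $\Sigma=0$ suffices. So assume $x\ge1$.

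Choose $u$ with $\|u\|^2\le x$ such that $y:=\one-F*u$ satisfies $\|y\|^2\le2M(x)\le3$. Put
$$h:=1/x,\qquad \tilde g:=u+\one*u,\qquad g:=a_h*\tilde g,\qquad W:=I(g^\sharp),\qquad\Sigma:=[W]_{r/4}.$$
Since $\ee*\tilde g=\one*u$, we have $\mu*\ee*g=\one-y_h$, where $y_h:=(\one-a_h*\one)+a_h*y$. Moreover $\|y_h\|\le\sqrt h+\|y\|\le C\sqrt{M(x)}$, because $h\le4M(x)$. Now
$$Z-\mu*\ee*\Sigma=I(y_h^\sharp)+\mu*\ee*(W-\Sigma).$$
By \eqref{iso} and \eqref{track},
\begin{equation}\label{up1}
J_2(\delta)\le C\sqrt{rM(x)}+\av{W-\Sigma}_2+C .
\end{equation}

It remains to bound the effect of the saturation. By \eqref{prim}, $\|\tilde g-\one\|\le C\sqrt x$. Hence $\|\tilde g^\sharp\|^2\le Cx$ and $\|g\|_\infty\le1+h^{-1/2}C\sqrt x\le Cx$. Next,
$$g_1^\sharp(a,l)^2\le\frac1h\int_{a-h}^a\tilde g^\sharp_1(a',l)^2\,da',$$
and an interval of length $h$ contains at most $2rh+1\le3rh$ grid points. Thus \eqref{mgf} applies to $g^\sharp$ with $\beta=Cx$ and $v=Crx$, where $C$ does not depend on $c_1$. Take $\theta:=c_1/x$, with $c_1$ so small that $\theta\beta\le1$ and $\theta v\le r/8$. Then
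$$\E(W_t-\Sigma_t)^2\le\theta^{-2}\,\E e^{\theta(|W_t|-r/4)}\le2\theta^{-2}e^{-\theta r/8}=2\theta^{-2}r^{-2}\le1,$$
since $\theta r=16L$. Insert this in \eqref{up1}.
\end{proof}

Propositions \ref{lower} and \ref{upper}, together with $M(x)\ge1/(4x)$, give the main result of the paper.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for every delay law of mean one and every $r\ge3$,
$$c\,rM(Cr\log r)\le V_2^2+\log r\le C\,rM\Big(\frac{cr}{\log r}\Big)$$
and
$$\frac{c\,rM(Cr\log r)}{\log r}\le V_1^2+1\le C\,rM\Big(\frac{cr}{\log r}\Big),$$
where $M$ is given by \eqref{formula}. The upper bounds are achieved by a strategy which acts only at the times $j/(2r)$ and makes at most one impulse at each of them.
\end{theorem}

\subsection{Growth rates}
From now on $\mu$ is fixed and $r\to\infty$, except in Proposition \ref{needed}. The constants, including those implied by $\asymp$, may depend on $\mu$.

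\begin{corollary}\label{rates}
Let $q\in\{1,2\}$, and recall that $\E\Delta=1$.
\begin{itemize}
\item[(a)] If $\log\Gamma(\rho)/\log\rho\to\beta$ as $\rho\downarrow0$, then $0\le\beta\le1/2$ and $1+V_q=r^{\frac{1-2\beta}{2-2\beta}+o(1)}$.
\item[(b)] For the gamma law of shape $\alpha>0$, $V_q=r^{\alpha/(2\alpha+1)+o(1)}$.
\item[(c)] If $\mu$ has a bounded nonincreasing density on $(0,\infty)$, then $V_q=r^{1/3+o(1)}$.
\item[(d)] For the inverse Gaussian law with $\phi(s)=\exp(1-\sqrt{1+2s})$, $V_2\asymp\sqrt{r/\log r}$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Proposition \ref{det} gives $\sqrt\rho\le\Gamma(\rho)\le\frac32+\rho$, so $0\le\beta\le1/2$. Taking $\rho=x^{-1/(1-\beta)-\varepsilon}$ in \eqref{formula}, with $\varepsilon>0$ arbitrary, gives $M(x)\ge x^{-\beta/(1-\beta)+o(1)}$. The reverse bound is clear if $\beta=0$. Otherwise, for $0<\beta'<\beta$ we have $\Gamma(\rho)\le C\rho^{\beta'}+\rho$ for all $\rho$, and so $M(x)\le Cx^{-\beta'/(1-\beta')}$ for $x\ge2$. Now apply Theorem \ref{main}.

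(b) The function $\phi=(1+s/\alpha)^{-\alpha}$ is outer, and \eqref{gamma2} gives $\Gamma(\rho)\asymp\rho^{1/(2\alpha+2)}$ as $\rho\downarrow 0$.

(c) Let $f$ be the density. Integration by parts gives $s\phi(s)=f(0+)(1-\hat\nu(s))$, where $\nu:=-df/f(0+)$ is a probability measure on $(0,\infty)$. Functions with positive real part are outer, so $\phi$ is outer. From $|\phi(i\omega)|\le C/|\omega|$ we get $\Gamma(\rho)\ge c\rho^{1/4}$.

For the converse let $\Psi:=1/(1-\hat\nu)$ and $0<\gamma<1$. Since $\Re\Psi>0$, the function $\cos(\gamma\pi/2)|\Psi|^\gamma$ is dominated by the positive harmonic function $\Re\Psi^\gamma$. Evaluating at a real point $x\ge1$, where $\Psi(x)\le\Psi(1)$, gives Kolmogorov's bound $\int_{|\omega|\le x}|\Psi(i\omega)|^\gamma d\omega\le C_\gamma x$. As $\log(1+y)\le C_\gamma y^{\gamma/2}$, the range $x/2\le|\omega|\le x$ contributes at most $C_\gamma(\rho x^4)^{\gamma/2}/x$ to \eqref{gamma2}. Sum over $x=1,2,4,\dots$, with $\gamma=3/4$ for $x\le\rho^{-1/4}$ and $\gamma=1/4$ otherwise. The range $|\omega|\le1/2$ contributes $O(\rho)$. So $\Gamma(\rho)\le C\rho^{1/4}$ for $\rho\le1$, and (a) applies with $\beta=1/4$.

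(d) The harmonic function $\log|\phi|$ is continuous up to the boundary and is $O(1+|s|^{1/2})$, so $\phi$ is outer. Also $-\log|\phi(i\omega)|=|\omega|^{1/2}+O(1)$. Let $\Lambda:=\log(1/\rho)$ be large. The integrand in \eqref{gamma2} is at most $C\sqrt\rho$ for $|\omega|\le\Lambda^2/16$ and at most $C|\omega|^{-3/2}$ elsewhere. It is at least $c|\omega|^{-3/2}$ for $|\omega|\ge\Lambda^2$. Thus $\Gamma(\rho)\asymp1/\log(1/\rho)$. For large $x$, only $\rho\le x^{-1/2}$ matters in \eqref{formula}, and we may take $\rho=x^{-2}$ for a lower bound. So $M(x)\asymp1/\log x$, and the two bounds on $V_2$ in Theorem \ref{main} have the same order.
\end{proof}

\section{The leading constant of the mean square cost}

The proof of Proposition \ref{lower} discards the noise created by the delays. To obtain the exact constant we keep it. Let $k$ be as in Remark \ref{eff} and define, for a.e.\ $a\in\R$,
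$$\chi(a):=\E k(\Delta-a).$$
On the imaginary axis, $\hat\chi=\phi\,\overline{\hat k}=O\hat k=(O-\phi)/s$. This function is in $H^2$, so $\chi$ vanishes on $(-\infty,0)$. With the convention $0/0=0$, set
\begin{equation}\label{sigma}
\sigma^2:=2\Delta_*-\int_0^\infty\frac{\chi(a)^2}{\bar F(a)}\,da .
\end{equation}

\begin{proposition}\label{distance}
The distance from $z$ to $\mu*\Kc$ is $\sigma$. So is the distance from $z$ to the set of all $\mu*\ee*g$, where $g\in\Kc$ is bounded and has bounded support in $a$. Moreover, $\Delta_*\le\sigma^2\le\min\{1,2\Delta_*\}$.
\end{proposition}

\begin{proof}
Being closed and invariant under right shifts, the complexification of $\Kc$ is invariant under all Fourier multipliers from $H^\infty$. If $O_1\in H^\infty$ is outer, there are $\psi_n\in H^\infty$ such that $|O_1\psi_n|\le1$ and $O_1\psi_n\to1$ a.e.\ on the axis \cite[Chapter II]{Ga}. So the multiplier $O_1$ maps $\Kc$ onto a dense subspace of $\Kc$. Apply this to $O$ and to $O/(1+s)$. Bounded elements with bounded support are dense in $\Kc$, as one sees by truncating and then recentring $f_1(a,\cdot)$. Hence both sets in the statement have closure $\mathsf B\Kc$, where $\mathsf B$ is the unitary operator with multiplier $B$.

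Let $\Pi$ be the orthogonal projection on $\Kc$. It sets both components to zero for $a<0$. For $a\ge0$, it replaces $f_1(a,\cdot)$ on $(a,\infty)$ by its conditional mean there, and then subtracts the overall mean. The required distance is $\|(1-\Pi)\mathsf B^*z\|$.

On the axis $\bar B/s=1/s+\overline{\hat k}$, so
$$(\mathsf B^*1_{[0,l)})(a)=1_{[0,l)}(a)+k(-a)-k(l-a).$$
Since $z=(\bar F,\,1_{[0,l)}-\bar F)$ and $\bar F=\E1_{[0,\Delta)}$, we obtain
$$\mathsf B^*z=z+\big(k(-a)-\chi(a),\ \chi(a)-k(l-a)\big).$$
As $z\in\Kc$ and $\chi\in L_+^2$,
$$(1-\Pi)\mathsf B^*z=\Big(k(-a),\ \frac{\chi(a)}{\bar F(a)}1_{\{0\le a<l\}}-k(l-a)\Big).$$
The squared norms of the two components are $\Delta_*$ and $\Delta_*-\int_0^\infty\chi^2/\bar F$. Their sum is $\sigma^2$, which therefore lies in $[\Delta_*,2\Delta_*]$. Finally, $\sigma\le\|z\|=1$.
\end{proof}

We can now state the main result of this section.

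\begin{theorem}\label{constant}
For every delay law of mean one, $V_2^2\ge\sigma^2r$ for all $r\ge3$, and
$$\lim_{r\to\infty}V_2^2/r=\sigma^2 .$$
\end{theorem}

\begin{proof}
Let $J_2(\delta)<\infty$, and write $\langle G,G'\rangle_T:=\frac1{rT}\int_0^T\E[G_tG'_t]dt$. By Proposition \ref{apriori}(b) and the identity preceding \eqref{iso}, the functionals $f\mapsto\langle P,I(f)\rangle_T$, $T\ge1$, are uniformly bounded on $\Kc$. Along some sequence $T_n\to\infty$ they converge weakly to $\langle w,\cdot\rangle$, with $w\in\Kc$.

Let $f\in\Kc$, $l\ge0$ and $f^l:=\Pi(f(\cdot+l))$, where the shift acts on $a$. Then for a.e.\ $t$,
$$\E[I_{t+l}(f)|\Fc_t]=I_t(f^l).$$
Indeed, the demand after $t$ contributes zero by (F2), and the impulses with $\tau_p>t$ contribute zero by (F1). The terms of the impulses already executed are known, and those of the pending ones are averaged according to (F3). It follows that
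$$\langle P_{\cdot-l},I(f)\rangle_T=\langle P,I(f^l)\rangle_T-\frac1{rT}\int_{T-l}^T\E[P_tI_t(f^l)]\,dt .$$
The last term tends to zero, since $\int_0^T\E P_t^2dt=O(T)$ and, by \eqref{iso}, $\int_{T-l}^T\E I_t(f^l)^2dt=o(T)$. So along $T_n$ the left side tends to $\langle w,f^l\rangle=\langle w(\cdot-l),f\rangle$. It is bounded uniformly in $l$ and $n$, and we may integrate with respect to $\mu(dl)$. Using \eqref{dec}, \eqref{iso} and $\E I_t(f)=0$, we obtain
$$\langle X^\delta,I(f)\rangle_{T_n}\longrightarrow\langle\mu*w-z,f\rangle .$$
Take $f=\mu*w-z$. The Cauchy--Schwarz inequality and Proposition \ref{distance} give $J_2(\delta)\ge\sqrt r\,\|\mu*w-z\|\ge\sigma\sqrt r$.

Conversely, let $\varepsilon>0$. Choose $g\in\Kc$, bounded and with bounded support, such that $\|z-\mu*\ee*g\|\le\sigma+\varepsilon$. Use the signal $\Sigma:=[I(g)]_{r/4}$. By \eqref{mgf}, $\E I_t(g)^4\le C_gr^2$, and so $\E(I_t(g)-\Sigma_t)^2\le16C_g$. Then \eqref{iso} and \eqref{track} give $V_2\le(\sigma+\varepsilon)\sqrt r+C'_g$, where $C_g'$ does not depend on $r$.
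\end{proof}

\begin{remark}
Under a base-stock strategy $P$ is constant, and by \eqref{dec} the best level gives $J_2^2=r+O(1)$. So base-stock strategies are asymptotically optimal for $J_2$ if and only if $\sigma=1$. This happens exactly when the delay is constant. Indeed, $\sigma=1$ forces $\bar F$ to be orthogonal to $\mu*L^2_+$, that is, $\P(\Delta_1>\Delta_2+a)=0$ for a.e.\ $a>0$. Conversely, a constant delay has $\Delta_*=1$.
\end{remark}

\section{Phase-type delays}

\subsection{The exact order}
Assume that $\phi$ is rational and that $\mu(\{0\})=0$. This covers all phase-type laws without an atom at zero. The poles of $\phi$ lie in $\Re s<0$, and $s^\alpha\phi(s)$ has a finite nonzero limit at infinity for some integer $\alpha\ge1$. Let $i\omega_j$ be the zeros of $\phi$ on the imaginary axis, if any, and let $n_j$ be their multiplicities. Set
$$\kappa:=\max\big\{\alpha,\ \max_j(n_j-1)\big\},$$
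with $\kappa=\alpha$ if there are no such zeros. A rational function which is bounded on $\Re s\ge0$ is the transform of a finite complex measure on $[0,\infty)$. By its \emph{mass} we mean the total variation of that measure. The mass is submultiplicative. For $h>0$ and $\omega\in\R$, the functions $1/(1+hs)$ and $h/(s-i\omega+h)$ have mass one.

\begin{theorem}\label{rational}
Let $\phi$ be rational, $\mu(\{0\})=0$ and $q\in\{1,2\}$. If $\phi$ has a zero in $\Re s>0$, then $V_q\asymp\sqrt r$. Otherwise
$$V_q\asymp r^{\kappa/(2\kappa+1)} .$$
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $J_1(\delta)<\infty$, and take $U',Y$ from Proposition \ref{apriori}. Let $G$ be the compensated Poisson integral of a complex function $\psi$ with $\|\psi\|_\infty^2\le Cr\|\psi\|^2$. Then $\E|G|^2=r\|\psi\|^2$ and $\E|G|^4\le C(\E|G|^2)^2$. By H\"older's inequality and $\E G=0$,
\begin{equation}\label{anti}
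\E|G-x|\ge\tfrac12\E|G|\ge c\sqrt r\,\|\psi\|\qquad\text{for all }x\in\mathbb C .
\end{equation}

Suppose that $\phi(s_0)=0$ with $\Re s_0>0$, and let $G_t:=\int_0^\infty e^{-s_0a}Y_{t+a}\,da$. We have $Y_t=\int F(t-v)\,dU'_v-N_t$ and $\hat F(s_0)=0$, so the increments of $U'$ after $t$ do not contribute to $G_t$. Thus $G_t$ is a function of $(N_v)_{v\le t}$ minus the independent variable $s_0^{-1}\int_t^\infty e^{-s_0(v-t)}dN_v$. By \eqref{anti}, $\E|G_t|\ge c\sqrt r$. On the other hand $\av G_1\le\av Y_1/\Re s_0$. So $V_1\ge c\sqrt r$ for large $r$, and \eqref{trivial} settles this case.

Assume now that $\phi$ has no zero in $\Re s>0$. For $1/r\le h\le1$, define $\psi$ by
$$\hat\psi(s)=\frac{h\,(hs)^\alpha}{(1+hs)^{\alpha+1}}\ \ \text{ if }\kappa=\alpha,\qquad
\hat\psi(s)=\frac1{1+s}\Big(\frac h{s-i\omega_j+h}\Big)^{n_j}\ \ \text{ if }\kappa=n_j-1>\alpha .$$
In both cases $s\hat\psi$ is the transform of a measure $\nu$ with $\|\psi\|_\infty\le\|\nu\|_1\le C$, and $\|\psi\|^2\asymp h$ by Plancherel's theorem. The product $\phi\hat\psi$ equals, respectively,
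$$h^{\kappa+1}\,\frac{s^\alpha\phi(s)}{(1+hs)^{\alpha+1}}\qquad\text{or}\qquad h^{\kappa+1}\,\frac{\phi(s)}{(1+s)(s-i\omega_j)^{n_j}}\Big(\frac{s-i\omega_j}{s-i\omega_j+h}\Big)^{n_j}.$$
Hence $\|\mu*\psi\|_1\le Ch^{\kappa+1}$. Now
$$(\nu*Y)_t=\int(\mu*\psi)(t-v)\,dU'_v-\int\psi(t-v)\,dN_v .$$
As $U'$ is nondecreasing, the seminorm $\av\cdot_1$ of the first term is at most $r\|\mu*\psi\|_1$. We apply \eqref{anti} to the second term and obtain $C\av Y_1\ge c\sqrt{rh}-Crh^{\kappa+1}$. The choice $h=c'r^{-1/(2\kappa+1)}$ with $c'$ small gives the lower bound.

\smallskip\noindent\emph{Upper bound.} For $0<h\le1$, define a real measure $b_h$ by
$$\hat b_h(s):=(1+hs)^{-\alpha-1}\prod_j\Big(\frac{s-i\omega_j}{s-i\omega_j+h}\Big)^{n_j}.$$
We claim that
\begin{equation}\label{filters}
\|b_h\|_1\le C,\qquad \operatorname{mass}\big((1+s)\hat b_h/\phi\big)\le Ch^{-\kappa-1},\qquad\|(\one-b_h*\one)^\sharp\|^2\le Ch .
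\end{equation}
The first bound is clear. For the second, expand $(1+s)/\phi$ in partial fractions. It is a linear combination of the powers $s^n$ with $n\le\alpha+1$, the powers $(s-i\omega_j)^{-n}$ with $n\le n_j$, and a rational function bounded on $\Re s\ge0$. The product of $\hat b_h$ with either kind of power has mass at most $Ch^{-n}$. For the third bound, $\E\Delta^2<\infty$ and Plancherel's theorem give
$$\|(\one-b_h*\one)^\sharp\|^2\le C\int_\R\frac{|1-\hat b_h(i\omega)|^2}{1+\omega^2}\,d\omega .$$
Every factor of $\hat b_h$ has modulus at most one on the axis. So
$$|1-\hat b_h(i\omega)|\le C\min\{1,h|\omega|\}+C\sum_j\frac h{h+|\omega-\omega_j|},$$
and \eqref{filters} follows.

Let $h_n:=2^{n-m}$ for $0\le n\le m$, where $m$ is chosen below. Write $b^n:=b_{h_n}$ and $b^{m+1}:=0$. Let $\gamma_n$ be the measure with transform $(1+s)(\hat b^n+\hat b^{n+1})/\phi$, and define
$$W^n:=(b^n-b^{n+1})*Z,\qquad A_n:=2^n\sqrt{rh_n},\qquad\Sigma:=\sum_{n=0}^m\gamma_n*[W^n]_{A_n}.$$
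By \eqref{filters} and $\kappa\ge1$,
$$|\Sigma|\le C\sum_n2^n\sqrt r\,h_n^{-\kappa-1/2}\le C\sqrt r\,h_0^{-\kappa-1/2}.$$
For large $r$ we can therefore choose $m$ such that $h_0\asymp r^{-1/(2\kappa+1)}$ and $|\Sigma|\le r/4$. Then $\Sigma$ is a signal.

We have $W^n=I(f)$ with $f=((b^n-b^{n+1})*\one)^\sharp$, and $\|f\|^2\le Ch_n$ by \eqref{filters}. The components of $f$ are bounded by $C$, and their variation in $a$ is at most $C$. Comparing a Riemann sum with its integral gives $\sum_j\E f_1(t-t_j,\Delta)^2\le2r\|f\|^2+C\le Crh_n$. So $\E(W_t^n)^4\le C(rh_n)^2$ by \eqref{mgf}, and
$$\E\big(W^n_t-[W_t^n]_{A_n}\big)^2\le A_n^{-2}\,\E(W^n_t)^4\le C2^{-n}rh_0 .$$
Since $\mu*\ee*\gamma_n=b^n+b^{n+1}$ and $\sum_n(b^n+b^{n+1})*(b^n-b^{n+1})=b^0*b^0$,
$$Z-\mu*\ee*\Sigma=(Z-b^0*Z)+b^0*(Z-b^0*Z)+\sum_{n=0}^m(b^n+b^{n+1})*\big(W^n-[W^n]_{A_n}\big).$$
By \eqref{iso} and \eqref{filters}, $\av{Z-b^0*Z}_2\le C\sqrt{rh_0}$. Now \eqref{track} gives $V_2\le C\sqrt{rh_0}\le Cr^{\kappa/(2\kappa+1)}$.
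\end{proof}

\begin{remark}\label{example}
Let $\mu_\vartheta$ be the phase-type law with transform
$$\frac1{1+s}\Big(\vartheta+\frac{1-\vartheta}{(1+s)^3}\Big)^3,\qquad0<\vartheta<1,$$
rescaled to have mean one. The delay consists of an exponential stage and three Erlang stages, each of the latter being skipped with probability $\vartheta$. Here $\alpha=1$. Before rescaling, the zeros solve $(1+s)^3=-(1-\vartheta)/\vartheta$. They are triple, and two of them cross the imaginary axis at $\vartheta=1/9$. So $V_q$ has order $r^{1/3}$ for $\vartheta>1/9$, order $r^{2/5}$ for $\vartheta=1/9$, and order $r^{1/2}$ for $\vartheta<1/9$.
\end{remark}

\subsection{The logarithm is needed}
The same family shows that the argument $cr/\log r$ in Theorem \ref{main} is optimal up to the value of $c$.

\begin{proposition}\label{needed}
There is an absolute constant $C_0$ such that, for every large $r$, some phase-type law of mean one satisfies
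$$V_1^2\ge r^{1/11}\cdot rM(C_0r/\log r).$$
\end{proposition}

\begin{proof}
Take $\mu=\mu_\vartheta$ with $\vartheta$ slightly larger than $1/9$. Let $s_0,\bar s_0$ be the two triple zeros near the axis, and let $\eta:=-\Re s_0$. As $\vartheta\downarrow1/9$, $\eta$ tends continuously to $0$ and $\Im s_0$ has a nonzero limit, while the other zero and the pole stay away from the axis. All constants below are uniform in $\vartheta$. Choose $\vartheta$ such that $r\eta^5=\varepsilon L$, where $\varepsilon$ is a small absolute constant.

The function $\phi$ is outer. On a fixed bounded interval containing $\pm\Im s_0$ in its interior, $\int|\phi(i\omega)|^{-2}d\omega\le C\eta^{-5}$. Outside it, $|\phi(i\omega)|\ge c/|\omega|$. By \eqref{gamma2}, $\Gamma(\rho)\le C_1\rho\,\eta^{-5}+C\rho^{1/4}$ for all $\rho$. With $C_0:=2C_1/\varepsilon$, it follows that
\begin{equation}\label{Msmall}
M(C_0r/L)=M(2C_1\eta^{-5})\le C\eta^{5/3}.
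\end{equation}

Let $\nu(t):=\frac12\eta^3t^2e^{s_0t}$ for $t\ge 0$, so that $\hat\nu=\eta^3/(s-s_0)^3$. Then $\|\nu\|_1=1$, $\|\nu*\mu\|_1\le C\eta^3$ and $|\hat\nu(0)|\le C\eta^3$. Let $J_1(\delta)<\infty$, and take $Y=\mu*Q-D$ from Proposition \ref{apriori}. Since $0\le Q\le8r$, for large $t$ we have
$$|(\nu*Y)_t|\ge|I_t(\nu*\bar F)|-Cr\eta^3 .$$
The transform $(1-\phi)/s$ of $\bar F$ is bounded away from zero near $s_0$. So the real part or the imaginary part of $\nu*\bar F$, call it $g$, satisfies $\|g\|^2\ge c\eta$. Also $\|g\|_\infty\le\|\nu\|_\infty\le\eta$.

Let $t$ be large, and let $G$ be $I_t(g)$ divided by its standard deviation. This is the compensated Poisson integral of a function bounded by $Cr^{-1/2}$. The identity in \eqref{poisson} gives $\log\E e^{\theta G}=\theta^2/2+O(1)$ for $0\le\theta\le r^{1/6}$. The Paley--Zygmund inequality, applied to $e^{\theta G}$, then yields
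$$\P(G\ge\theta/2-C)\ge ce^{-\theta^2},\qquad1\le\theta\le r^{1/6}/2 .$$
Note that $r\eta^3=\sqrt{r\eta}\,\sqrt{\varepsilon L}$. Taking for $\theta$ a large constant multiple of $\sqrt{\varepsilon L}$, we find
$$6J_1(\delta)+C\ge\av{\nu*Y}_1\ge c\sqrt{r\eta}\;r^{-C_2\varepsilon},$$
where $C_2$ does not depend on $\varepsilon$. Choose $\varepsilon:=1/(60C_2)$. Then $V_1^2\ge c\,r^{29/30}\eta$ for large $r$. By \eqref{Msmall},
$$\frac{V_1^2}{rM(C_0r/L)}\ge c\,r^{-1/30}\eta^{-2/3}\ge c\,r^{1/10}L^{-2/15},$$
which exceeds $r^{1/11}$ for large $r$.
\end{proof}

\section*{Conclusion}

For Poisson demand and unit impulses with i.i.d.\ delays of finite mean, the minimal long-run cost is determined by the mean delay and the modulus of its characteristic function, up to the logarithms in Theorem \ref{main}. The upper bound is achieved in discrete time with at most one impulse per period. We have also found the limit of $V_2^2/r$ for every such law, and the exact order of both costs for rational transforms without an atom at zero.

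We have not decided whether the logarithms in the lower bounds are needed. We also give no sharp constant for $V_1$, nor for $V_2$ on its own scale when $\sigma=0$. It would be of interest to allow fixed costs per impulse, and the non-Markovian dynamics and risk-sensitive criterion of \cite{DH}.

\end{document}
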